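\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{A Short Proof of the Convergence Rates of\\
Stochastic Gauss-Newton for Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Liu and Xu derived convergence rates for their stochastic Gauss-Newton
(SGN) algorithm for online principal component analysis from a three-phase
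diffusion approximation. We replace that approximation by two elementary
moment recursions. The proof gives their constant stepsize bound with an
explicit constant, in every target dimension and without an eigengap. The
original statements need two corrections: some initial points must be
excluded, and the prescribed diminishing stepsize does not drive the error to
zero. Changing one of its parameters restores the claimed $1/K$ rate. Our
bounds are conditional on the initial point and hold for Lebesgue-almost every
initial matrix. For exactly orthonormal initial matrices, we obtain the almost
everywhere statement only for two classes of spectra, which include the case
of one component and the spiked covariance model.
\end{abstract}

\section{Introduction}

Let $a\in\R^n$ be a centered random vector whose covariance $\Sigma$ has
eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Principal component analysis
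(PCA) seeks a subspace spanned by $p$ leading eigenvectors of $\Sigma$. In
online PCA (OPCA) this subspace is estimated from a stream, on which we make
two assumptions.

[A1] (i.i.d.) \emph{The samples $a^{(1)},a^{(2)},\dots$ are independent copies
of $a$.}

[A2] (batchsize) \emph{Each update uses the next $h$ samples and then discards
them.}

The classical OPCA method is Oja's iteration \cite{oja}. Its rates are well
understood; see \cite{jain,allen,huang} and, for sub-Gaussian data,
\cite{liang,xuli}. There the current subspace is the image of the initial one
under a product of independent random matrices. Li et al.\ \cite{li} gave a
different analysis for $p=1$, which approximates three successive phases of
the iteration by differential equations.

Another approach starts from the symmetric low-rank product model
\begin{equation}\label{eq:f}
\min_{X\in\R^{n\times p}}\ f(X)=\tfrac12\|XX^\top-\Sigma\|_\F^2 .
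\end{equation}
Liu, Wen and Zhang \cite{lwz} solved it by a Gauss-Newton method, and Zhou,
Liu and Xu \cite{zlx} introduced the stochastic version, SGN. Its update
depends on $(X^\top X)^{-1}$, so the results for Oja's iteration do not apply.
The main results of \cite{zlx} are expected error bounds after $K$ steps, of
order $K^{-1}\log K$ for a constant stepsize (Theorem~3.2 there) and $K^{-1}$
for a diminishing one (Theorem~3.12 there). The argument follows \cite{li}. It
uses weak convergence to an ordinary differential equation (ODE) and to
Ornstein-Uhlenbeck processes, estimates of three passage times, and a
correction step that keeps the singular values of the iterates away from zero.
We know of no other derivation of these bounds. All our comments on
\cite{zlx} concern its arXiv version of March 2022.

The tools used below are classical. Comparing a stochastic iteration with its
mean flow is the ODE method \cite{ljung}. Mean square recursions go back to
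Chung \cite{chung}; for their use near a manifold of minimizers, see
\cite{dereich}. In the variable $XX^\top$, the mean flow of SGN is the
fixed-rank gradient flow studied by Hou, Li and Zhang \cite{hou}. Related
flows appear in \cite{helmke}, and their almost everywhere convergence is
discussed in \cite{driessel,feppon}. We combine \L{}ojasiewicz's theorem with
the avoidance of strict saddles as Bah et al.\ \cite{bah} do.

\subsection{Contributions}

Our proof rests on two observations. First, SGN runs for an ODE time of only
$O(\log K)$, and near a minimizer of $f$ its mean flow separates points at an
arbitrarily small exponential rate. One Gronwall estimate therefore controls
the whole run. Second, the rows of $X$ that carry the error have a drift that
vanishes with them, so the rate follows by squaring the update. No diffusion
limit, passage time or correction step is needed.

The two rate theorems of \cite{zlx} cannot be proved exactly as they stand.
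Our results compare with them as follows.
\begin{itemize}
\item Theorem~\ref{th:const} has the assumptions on the data, the stepsize and
the bound of \cite[Theorem~3.2]{zlx}. It excludes a Lebesgue null set of
initial points. Without some exclusion the bound is false
(Remark~\ref{rem:stuck}).
\item With the parameters of \cite[Theorem~3.12]{zlx}, the error has a
positive limit unless the initial error is zero. Changing only the offset
$c_2$ gives the claimed bound (Theorem~\ref{th:dimi}).
\end{itemize}
We fall short of the strongest plausible statement in two respects. The
expectation is over the samples, with the initial point fixed, and we do not
prove the rates after averaging over that point. Also, \cite{zlx}
orthonormalizes the initial matrix. We prove that a random orthonormal matrix
avoids the excluded set when $\lambda_1=\lambda_p$ or
$\lambda_{p+1}=\lambda_n$. For other spectra our almost sure statement requires
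omitting this normalization, or perturbing the column lengths by an
arbitrarily small random amount (Remark~\ref{rem:init}).

\subsection{Notations}

Let $\M$ be the open set of matrices of rank $p$ in $\R^{n\times p}$. For
$X\in\M$ we write
\[
G=X^\top X,\qquad Z=XX^\top,\qquad P=XG^{-1},\qquad
\Pi=XP^\top,\qquad Q=I_n-\Pi .
\]
Thus $\Pi$ is the orthogonal projector onto the range of $X$. The $l$-th row
of $X$ is $X_{(l,:)}$, and $e_i$ is the $i$-th coordinate vector. We write
$\E_k$ for the expectation given the first $k$ batches. In the symbols
$O(\cdot)$ and $o(\cdot)$, the law of $a$, the integers $p,h$ and the initial
point are fixed.

\subsection{Organization}

Section~\ref{sec:alg} describes SGN and its mean flow.
Section~\ref{sec:theory} contains the convergence theorems, and
Section~\ref{sec:end} lists what remains open. The appendices prove two lemmas
and treat singular covariances and orthonormal initial points.

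\section{Algorithm}\label{sec:alg}

\subsection{SGN for OPCA}

Put $\Sigma_h^{(k)}=h^{-1}\sum_{i=kh+1}^{kh+h}a^{(i)}a^{(i)\top}$. Given
$X^{(0)}\in\M$ and stepsizes $\alpha_k\in(0,1]$, the SGN iteration is
\begin{equation}\label{eq:sgn}
X^{(k+1)}=X^{(k)}+\alpha_kS(X^{(k)},\Sigma_h^{(k)}),\qquad
S(X,A)=AP-\tfrac12X(I_p+P^\top AP).
\end{equation}
A sample size $m$ corresponds to $K=\lceil m/h\rceil$ steps. As noted in
\cite{zlx}, the iterates stay in $\M$, because
$P^\top(X+\alpha S(X,A))=(1-\frac\alpha2)I_p+\frac\alpha2P^\top AP\succ0$
for $A\succeq0$ and $0<\alpha\le1$. Also $S(XV,A)=S(X,A)V$ for orthogonal $V$,
so we may rotate all iterates on the right by a fixed matrix.

\subsection{The mean flow}

Since $S$ is affine in $A$, the mean direction is
\[
b(X)=S(X,\Sigma)=(I_n-\tfrac12\Pi)(\Sigma X-XG)G^{-1}.
\]
Let $X(t)$ solve $\dot X=b(X)$ with $X(0)=X^{(0)}$. From
$\nabla f=2(XG-\Sigma X)$ and $(I_n+\Pi)(I_n-\frac12\Pi)=I_n$ we get
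\begin{equation}\label{eq:grad}
\langle b(X),H\rangle_X=-Df(X)[H],\qquad\text{where}\quad
\langle H,H'\rangle_X=2\tr\big(H^\top(I_n+\Pi)H'G\big).
\end{equation}
So $X(t)$ is the gradient flow of $f$ for an analytic Riemannian metric on
$\M$. In particular $f(X(t))$ is nonincreasing and $X(t)$ is bounded.

Let $g(t)$ be the least eigenvalue of $G(t)$, with unit eigenvector $v$. Then
$u=Xv/\sqrt g$ is a unit eigenvector of $Z$ for $g$. The function $g$ is
locally Lipschitz, and $\dot g=v^\top\dot Gv$ wherever $\dot g$ exists. Direct
calculation gives (compare \cite[Lemma~2.7]{hou})
\begin{equation}\label{eq:Zg}
\dot Z=\Sigma-Q\Sigma Q-Z,\qquad\qquad \dot g=u^\top\Sigma u-g\quad\text{a.e.}
\end{equation}
Hence $g(t)\ge e^{-t}g(0)+(1-e^{-t})\lambda_n$, and $X(t)$ exists in $\M$ for
all $t\ge0$.

\section{Theory of algorithm}\label{sec:theory}

\subsection{Preliminaries}

We keep the remaining two assumptions of \cite{zlx}.

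[A3] \emph{The vector $a$ is sub-Gaussian.} We use only that all its moments
are finite.

[A4] $\lambda_p>\lambda_n$.

\noindent Let $p'$ be the largest index with $\lambda_{p'}=\lambda_p$, and set
\[
\nu=\lambda_p-\lambda_{p'+1},\qquad \kappa=\nu/\lambda_p,\qquad d=p(n-p').
\]
Choose coordinates in which $\Sigma=\Diag(\lambda_1,\dots,\lambda_n)$, and let
$U_{p'}=[e_1,\dots,e_{p'}]$. Write $\bar X$ for the first $p'$ rows of $X$ and
$\underline X$ for the others. The error is the sum of the squared sines of
the canonical angles,
\[
\err(X)=\|\sin\Theta(X,U_{p'})\|_\F^2
=\tr(\underline XG^{-1}\underline X^\top)\in[0,p].
\]
Since $\Sigma$ is diagonal, each row of the drift is a matrix multiple of the
same row of $X$:
\begin{equation}\label{eq:row}
b(X)_{(l,:)}=-X_{(l,:)}B_l(X),\qquad
B_l(X)=\tfrac12(I_p+P^\top\Sigma P)-\lambda_lG^{-1}.
\end{equation}
Throughout, $C>0$ is any constant such that
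\begin{equation}\label{eq:C}
\E\big[a_l^2(v^\top a)^2\big]\le C\lambda_l\,v^\top\Sigma v
\qquad\text{for all $l>p'$ and all $v$ in the range of $U_{p'}$}.
\end{equation}
It exists by [A3], since $\lambda_p>0$ and $a_l=0$ almost surely when
$\lambda_l=0$. For Gaussian data one can take $C=1$.

By the Eckart-Young theorem, the minimizers of \eqref{eq:f} are, up to a right
rotation, the matrices
\begin{equation}\label{eq:min}
X_*=[\sqrt{\lambda_1}\,v_1,\dots,\sqrt{\lambda_p}\,v_p],\qquad
\Sigma v_r=\lambda_rv_r,\quad v_1,\dots,v_p\text{ orthonormal}.
\end{equation}

\begin{definition}
An initial point $X^{(0)}\in\M$ is \emph{admissible} if $X(t)$ converges to a
minimizer of $f$.
\end{definition}

To show that almost all points are admissible, we use two general facts about
the gradient flow of an analytic function on an analytic Riemannian manifold.
\begin{itemize}
\item[(F1)] A trajectory with an accumulation point in the manifold converges
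to that point, which is stationary \cite{loj,lageman}.
\item[(F2)] The initial points whose trajectories converge to a stationary
point at which the Hessian has a negative eigenvalue form a null set
\cite[Theorem~6.3]{bah}.
\end{itemize}

\subsection{Main results on constant stepsizes}

We state the results first. Part (i) of the next theorem contains
\cite[Theorem~3.1]{zlx}.

\begin{theorem}\label{th:flow}
Assume [A1]--[A4].
\begin{itemize}
\item[(i)] Let $X^{(0)}\in\M$ and $\alpha_k=\alpha$. As $\alpha\to0$, the
process $X^{(\lfloor t/\alpha\rfloor)}$ converges in probability to $X(t)$,
uniformly on bounded time intervals. Moreover $\nabla f(X(t))\to0$ as
$t\to\infty$.
\item[(ii)] Lebesgue-almost every $X^{(0)}\in\R^{n\times p}$ is admissible.
\item[(iii)] If $\lambda_1=\lambda_p$ or $\lambda_{p+1}=\lambda_n$, then every
$X^{(0)}$ with orthonormal columns and $\operatorname{rank}\bar X^{(0)}=p$ is
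admissible.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:const}
Assume [A1]--[A4], let $X^{(0)}$ be admissible, and take
$\alpha_k=\alpha=\lambda_p\log K/(\nu K)$. As $K\to\infty$,
\begin{align*}
\E\|\sin\Theta(X^{(K)},U_{p'})\|_\F^2
&\le\frac Ch\,\frac{\lambda_p\log K}{\nu K}
\sum_{l=p'+1}^n\sum_{r=1}^p\frac{\lambda_l}{2(\lambda_r-\lambda_l)}
+o\Big(\frac{\log K}K\Big)\\
&\le\frac C{2h}\,p(n-p')\frac{\lambda_p\lambda_{p'+1}}{\nu^2}\,\frac{\log K}K
+o\Big(\frac{\log K}K\Big).
\end{align*}
\end{theorem}

When the main term is nonzero, this is the relation denoted by $\lesssim$ in
\cite{zlx}.

\begin{remark}[Some initial points must be excluded]\label{rem:stuck}
The theorem in \cite{zlx} puts no condition on the law of the initial point,
and its proof allows a start at a saddle. Let $a$ be
$\pm\sqrt{n\lambda_i}\,e_i$, with the sign and the index chosen uniformly.
Then [A3] holds and every $\Sigma_h^{(k)}$ is diagonal. Starting from
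$[e_1,\dots,e_{p-1},e_n]$, the range of $X^{(k)}$ never changes, so
$\err(X^{(k)})=1$ for all $k$.
\end{remark}

\begin{remark}[Random initial points]\label{rem:init}
By Theorem~\ref{th:flow}(ii), a random matrix with a density is almost surely
admissible. So is $U\Diag(s_1,\dots,s_p)$, where $U$ is a uniformly
distributed orthonormal frame and the $s_r$ are independent of $U$ and of each
other, and uniform on an arbitrarily short fixed interval around $1$. Indeed,
by the singular value decomposition, an independent uniform right rotation of
this matrix has a density. By part (iii), $U$ itself is almost surely
admissible when $p=1$, and in the spiked model $\lambda_{p+1}=\lambda_n$.
\end{remark}

The proofs use two lemmas. In both, the stepsizes may depend on $K$. Put
\[
t_k=\sum_{j<k}\alpha_j,\qquad \bar\alpha=\max_{k<K}\alpha_k,\qquad
\tau=\min\{k:\|X^{(k)}-X(t_k)\|_\F>\delta\}.
\]

\begin{lemma}\label{lem:track}
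Assume [A1]--[A4] and fix $\delta>0$.
\begin{itemize}
\item[(i)] If $\bar\alpha\to0$ and $t_K=O(1)$, then $\PP(\tau\le K)\to0$.
\item[(ii)] If $X^{(0)}$ is admissible, $\bar\alpha=O(K^{-1/4})$ and
$t_K=O(\log K)$, then $\PP(\tau\le K)=O(K^{-2})$.
\end{itemize}
\end{lemma}

For admissible $X^{(0)}$, rotate so that the limit $X_*$ of $X(t)$ has the
form \eqref{eq:min}. For $l>p'$ and $r\le p$ define
\[
y_{lr}^{(k)}=\frac{\E[(X^{(k)}_{lr})^2\,\mathbf 1_{\{\tau>k\}}]}{\lambda_r},
\qquad \kappa_{lr}=1-\frac{\lambda_l}{\lambda_r}\ge\kappa,\qquad
\sigma_{lr}=\frac{C\lambda_l}{h\lambda_r}.
\]
Let $y^{(k)}$ and $\sigma$ be the sums of $y_{lr}^{(k)}$ and $\sigma_{lr}$
over these $d$ pairs $(l,r)$.

\begin{lemma}\label{lem:local}
Assume [A1]--[A4], let $X^{(0)}$ be admissible, and let
$0<\varepsilon\le\kappa/(20d)$ and $\rho=1.95\kappa$. There are
$\delta,t_*,M>0$, independent of the stepsizes, such that whenever
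$t_k\ge t_*$,
\begin{align}
y_{lr}^{(k+1)}&\le(1-2\kappa_{lr}\alpha_k)y_{lr}^{(k)}+\sigma_{lr}\alpha_k^2
+\varepsilon\alpha_k(y^{(k)}+\alpha_k),\label{eq:entry}\\
y^{(k)}&\le Me^{-\rho t_k}
+(\sigma+d\varepsilon)\sum_{j<k}\alpha_j^2e^{-\rho(t_k-t_{j+1})},
\label{eq:sum}\\
\E\err(X^{(k)})&\le(1+\varepsilon)y^{(k)}+p\,\PP(\tau\le k).\label{eq:err}
\end{align}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:track} and~\ref{app:local}.

\begin{proof}[Proof of Theorem~\ref{th:flow}]
(i) The first claim is Lemma~\ref{lem:track}(i). By \eqref{eq:grad},
$\dot f\le-\|\nabla f\|_\F^2/(4\|G\|_2)$, so
$\|\nabla f\|_\F^2=4\tr((Z-\Sigma)Z(Z-\Sigma))$ is integrable in $t$. It is
also Lipschitz in $t$, since $Z$ is bounded and so is $\dot Z$ by
\eqref{eq:Zg}. Hence it tends to zero.

(ii) If $\lambda_n>0$, then $g(t)$ is bounded away from zero, so every
trajectory has an accumulation point in $\M$. If $\lambda_n=0$, almost every
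trajectory has one, by Appendix~\ref{app:sing}. By (F1), such a trajectory
converges to a point $X\in\M$ with $\Sigma X=XG$. Rotate so that
$G=\Diag(\mu_1,\dots,\mu_p)$. The columns of $X$ are then orthogonal
eigenvectors of $\Sigma$ with eigenvalues $\mu_r$. If $X$ is not a minimizer,
there is a unit eigenvector $w$ orthogonal to them whose eigenvalue $\lambda$
exceeds some $\mu_r$. Then
\[
f(X+s\,we_r^\top)=f(X)-(\lambda-\mu_r)s^2+\tfrac12s^4,
\]
so by (F2) this happens only for a null set of initial points.

Part (iii) is proved in Appendix~\ref{app:orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Fix $\varepsilon$ as in Lemma~\ref{lem:local}. Here $\kappa t_k=(k/K)\log K$.
For $k\ge2K/3$, the first term in \eqref{eq:sum} is at most
$MK^{-1.3}=o(\alpha)$, and the sum over $j$ is at most
$\alpha^2/(1-e^{-\rho\alpha})\sim\alpha/\rho$. Hence, for large $K$,
\[
y^{(k)}\le M_0\alpha\qquad(2K/3\le k\le K),
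\]
where $M_0=\sigma/\kappa+1$ does not depend on $\varepsilon$. Insert this in
\eqref{eq:entry} and iterate over the last $\lfloor K/3\rfloor$ steps. Since
$K\alpha\to\infty$, we get
\[
y_{lr}^{(K)}\le o(\alpha)
+\alpha\,\frac{\sigma_{lr}+\varepsilon(M_0+1)}{2\kappa_{lr}}.
\]
Now apply \eqref{eq:err} and Lemma~\ref{lem:track}(ii), and let
$\varepsilon\to0$:
\[
\limsup_{K\to\infty}\frac{\E\err(X^{(K)})}\alpha
\le\sum_{l,r}\frac{\sigma_{lr}}{2\kappa_{lr}}
=\frac Ch\sum_{l,r}\frac{\lambda_l}{2(\lambda_r-\lambda_l)}.
\]
Each of the $d$ terms in the last sum is at most $\lambda_{p'+1}/(2\nu)$.
\end{proof}

\subsection{Main results on diminishing stepsizes}

The stepsize in \cite[Theorem~3.12]{zlx} is
\begin{equation}\label{eq:dimi}
\alpha_k=\frac\gamma{c_1(k+c_2)^\beta},\qquad c_1=\frac\nu{\lambda_p},\quad
\beta=1-\frac1{\log K},\quad\gamma=\frac{(1-\beta)\log K}{K^{1-\beta}},
\end{equation}
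with $c_2=\gamma^{1/(\beta-1)}$. The derivation there lets $\gamma\to0$, but
these formulas give $\gamma=1/e$ and $c_2=K$. This offset is too large.

\begin{theorem}\label{th:dimi}
Assume [A1]--[A4], use the stepsize \eqref{eq:dimi}, and let $K\to\infty$.
\begin{itemize}
\item[(i)] If $c_2=K$ and $\err(X^{(0)})>0$, then $\E\err(X^{(K)})$ has a
positive limit.
\item[(ii)] If $c_2=K^{1/4}$ and $X^{(0)}$ is admissible, then
\[
\E\|\sin\Theta(X^{(K)},U_{p'})\|_\F^2
\le\frac{3C}h\,p(n-p')\frac{\lambda_p\lambda_{p'+1}}{\nu^2}\,\frac1K
+o\Big(\frac1K\Big).
\]
\end{itemize}
\end{theorem}

Part (ii) is the bound claimed in \cite{zlx}, with $6C$ as its unspecified
constant.

\begin{proof}
Put $x_k=(k+c_2)/K$. Since $K^\beta=K/e$, we have
$\alpha_k=x_k^{-\beta}/(\kappa K)$.

(i) Here $\bar\alpha\to0$ and $\kappa t_K\to\int_1^2dx/x=\log2$. By
Lemma~\ref{lem:track}(i), $\E\err(X^{(K)})\to\err(X(T))$ with
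$T=\kappa^{-1}\log2$. By \eqref{eq:row}, each row of $X(t)$ solves a
homogeneous linear ODE, so a nonzero row stays nonzero. Hence $\err(X(T))>0$.

(ii) Now $K^{-3/4}=x_0\le x_k\le x_K=1+o(1)$, and so
$\alpha_k\le(1+o(1))/(\kappa Kx_k)$ uniformly in $k$. In particular
Lemma~\ref{lem:track}(ii) applies. By concavity, $1-e^{-s}\ge0.7s$ on
$[0,3/4]$. Therefore, if $x_k\le1$,
\[
\kappa(t_K-t_k)\ge\int_{x_k}^1x^{-\beta}dx
=\big(1-x_k^{1/\log K}\big)\log K\ge0.7\log(1/x_k).
\]
Thus $e^{-\rho(t_K-t_k)}\le x_k^\theta$ with $\theta=0.7\cdot1.95>4/3$, and
this is trivially true if $x_k>1$. Taking $k=0$ shows that the first term of
\eqref{eq:sum} at step $K$ is at most $MK^{-3\theta/4}=o(1/K)$. Since
$x_{j+1}/x_j\le1+K^{-1/4}$, the sum in \eqref{eq:sum} is at most
\[
\frac{1+o(1)}{\kappa^2K^2}\sum_{j<K}x_j^{\theta-2}
\le\frac{1+o(1)}{\kappa^2K}\int_0^{x_K}x^{\theta-2}dx\le\frac3{\kappa^2K}
\]
for large $K$. Applying \eqref{eq:err} and letting $\varepsilon\to0$ gives
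$\limsup K\,\E\err(X^{(K)})\le3\sigma/\kappa^2$. Finally
$\sigma\le Cd\lambda_{p'+1}/(h\lambda_p)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Both rates of SGN follow from one comparison with the mean flow and one second
moment recursion. Two questions about the initial point are left open. The
first is whether almost every orthonormal frame is admissible when
$\lambda_1>\lambda_p$ and $\lambda_{p+1}>\lambda_n$.
Theorem~\ref{th:flow}(ii) does not decide this, because such frames form a
Lebesgue null set. The second is whether the rates survive averaging over a
uniformly distributed initial frame. Our remainder terms are not uniform near
the inadmissible points, so this would need a further estimate.

\appendix

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

We may decrease $\delta$ and replace the norm in the definition of $\tau$ by
any other. In case (i), let $\langle\cdot,\cdot\rangle$ be the Frobenius inner
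product. In case (ii), let it be $\langle\cdot,\cdot\rangle_{X_*}$, where
$X_*=\lim X(t)$. Write $|\cdot|$ for its norm. In case (ii), differentiating
\eqref{eq:grad} at the minimizer $X_*$, where $b$ vanishes, gives
\[
\langle Db(X_*)[H],H\rangle=-D^2f(X_*)[H,H]\le0 .
\]

Fix an integer $q\ge1$. For small $\delta$, the points $X(t)+H$ with
$|H|\le\delta$ and $t$ in the time range concerned lie in a compact subset of
$\M$. By the mean value theorem,
\[
2q\,\langle H,\,b(X(t)+H)-b(X(t))\rangle\le L(t)|H|^2\qquad(|H|\le\delta)
\]
for a bounded function $L\ge0$. In case (ii), continuity of $Db$ at $X_*$ lets
us choose $\delta$ so small that $L(t)=1$ works for all large $t$.

Let $\Delta_k=X^{(k)}-X(t_k)$ and write
$\Delta_{k+1}=\Delta_k+\alpha_k\xi_k$. On $\{\tau>k\}$, each conditional
moment of $\xi_k$ is bounded by [A3], and
$\E_k\xi_k=b(X^{(k)})-b(X(t_k))+O(\alpha_k)$. On this event, Taylor's formula
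for $|\cdot|^{2q}$ yields
\begin{align*}
\E_k|\Delta_{k+1}|^{2q}
&\le(1+L(t_k)\alpha_k)|\Delta_k|^{2q}
+M_1\alpha_k^2|\Delta_k|^{2q-2}+M_1\alpha_k^{2q}\\
&\le\big(1+(L(t_k)+1)\alpha_k\big)|\Delta_k|^{2q}+M_2\alpha_k^{q+1},
\end{align*}
with $M_1,M_2$ independent of $k$ and $K$. For the second line, distinguish
whether or not $|\Delta_k|^2\ge M_1\alpha_k$. The stopped sequence
$\Delta_{k\wedge\tau}$ satisfies the resulting inequality everywhere, and
$\Delta_0=0$. Hence
\[
\delta^{2q}\,\PP(\tau\le K)\le\E|\Delta_{K\wedge\tau}|^{2q}
\le M_2\,\bar\alpha^q\,t_K\exp\Big(\sum_{k<K}(L(t_k)+1)\alpha_k\Big).
\]
This proves (i). In case (ii), let $t_K\le c\log K$. The exponent is at most
$2t_K+O(1)$, so the right side is $O(K^{2c-q/4}\log K)$. Any $q>8c+8$ gives
the claim.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Square the $(l,r)$ entry of \eqref{eq:sgn} and use \eqref{eq:row}. With
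$X=X^{(k)}$,
\begin{equation}\label{eq:square}
\E_k(X^{(k+1)}_{lr})^2=X_{lr}^2-2\alpha_kX_{lr}\big(X_{(l,:)}B_l(X)\big)_r
+\alpha_k^2\,\E_k\big[S(X,\Sigma_h^{(k)})_{lr}^2\big].
\end{equation}
At $X_*$ we have $G=\Lambda:=\Diag(\lambda_1,\dots,\lambda_p)$,
$P^\top\Sigma P=I_p$ and $\underline X_*=0$. So for $l>p'$,
\[
B_l(X_*)=\Diag(\kappa_{l1},\dots,\kappa_{lp}),\qquad
S(X_*,\Sigma_h^{(k)})_{lr}=e_l^\top\Sigma_h^{(k)}v_r/\sqrt{\lambda_r}.
\]
The last quantity is an average of $h$ independent centered variables. By
\eqref{eq:C}, its second moment is at most $C\lambda_l/h=\lambda_r\sigma_{lr}$.

The matrix $B_l(X)$ and the second moment in \eqref{eq:square} are continuous
in $X$. Hence there is a ball around $X_*$ on which
$G^{-1}\preceq(1+\varepsilon)\Lambda^{-1}$ and on which the right side of
\eqref{eq:square}, divided by $\lambda_r$, is at most
\[
(1-2\kappa_{lr}\alpha_k)\frac{X_{lr}^2}{\lambda_r}
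+\varepsilon\alpha_k\sum_{j=1}^p\frac{X_{lj}^2}{\lambda_j}
+(\sigma_{lr}+\varepsilon)\alpha_k^2 .
\]
Choose $\delta$ and $t_*$ so that $X^{(k)}$ lies in this ball whenever
$\tau>k$ and $t_k\ge t_*$. The bound on $G^{-1}$ gives \eqref{eq:err}.
Multiplying by $\mathbf 1_{\{\tau>k\}}\ge\mathbf 1_{\{\tau>k+1\}}$ and taking
expectations gives \eqref{eq:entry}. Since $2\kappa-d\varepsilon\ge\rho$,
summing \eqref{eq:entry} over $(l,r)$ gives
\[
y^{(k+1)}\le e^{-\rho\alpha_k}y^{(k)}+(\sigma+d\varepsilon)\alpha_k^2 .
\]
At the first index with $t_k\ge t_*$, we have $t_k\le t_*+1$ and $y^{(k)}$ is
bounded in terms of the ball. Iterating from there gives \eqref{eq:sum}.\qed

\section{Singular covariances}\label{app:sing}

When $\lambda_n=0$, a trajectory can lose rank in the limit. Hou, Li and Zhang
\cite[Theorem~3.1]{hou} showed that limits of rank $p-1$ have probability zero
when $\Sigma$ has rank $p$ and distinct positive eigenvalues. We show by a
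volume argument that, under [A4], almost every trajectory has an accumulation
point in $\M$.

Put $\omega=\tr(P^\top\Sigma P)$. We have $DP[H]=QHG^{-1}-PH^\top P$, and the
linear maps $H\mapsto AHB$ and $H\mapsto AH^\top B$ have traces $\tr A\tr B$
and $\tr(A^\top B)$. So the vector fields $\Sigma P$ and $XP^\top\Sigma P$
have divergences $\tr(\Sigma Q)\tr G^{-1}-\omega$ and $(n-p-1)\omega$.
Therefore
\begin{equation}\label{eq:div}
\operatorname{div}b=\tr(\Sigma Q)\tr G^{-1}-\frac{n-p+1}2\,\omega-\frac{np}2,
\qquad \frac d{dt}\log\det G=2\tr(P^\top b)=\omega-p.
\end{equation}
Let $g_r$ be the positive eigenvalues of $Z$, with orthonormal eigenvectors
$w_r$. The projector $Q+w_rw_r^\top$ has rank $n-p+1$, so its range contains a
unit vector in the span of $e_1,\dots,e_p$. Hence
\[
\tr(\Sigma Q)\tr G^{-1}+\omega
=\sum_{r=1}^p\frac{\tr(\Sigma(Q+w_rw_r^\top))}{g_r}\ge\lambda_p\tr G^{-1}.
\]
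As $\det G$ is bounded above, \eqref{eq:div} shows that
$\int_0^t\omega=O(1+t)$. By Liouville's formula, the Jacobian determinant
$J_t$ of the map $X^{(0)}\mapsto X(t)$ satisfies
\[
\log J_t=\int_0^t\operatorname{div}b\ge\lambda_p\int_0^t\tr G^{-1}-O(1+t).
\]
If a trajectory has no accumulation point in $\M$, then $\tr G^{-1}\to\infty$,
and so $J_t\to\infty$. But the flow maps each bounded set
$\Omega=\{X\in\M:f(X)<c\}$ injectively into itself, so
$\int_\Omega J_t\le\operatorname{vol}\Omega$ for all $t$. By Fatou's lemma,
$J_t\to\infty$ only on a null set.\qed

\section{Proof of Theorem~\ref{th:flow}(iii)}\label{app:orth}

Suppose first that $\lambda_1=\lambda_p$. By \eqref{eq:row},
$\frac d{dt}\bar X=-\bar XB_1(X)$. Together with \eqref{eq:div} and
$\Sigma\preceq\lambda_1I_n$, this gives
\[
\frac d{dt}\log\frac{\det(\bar X^\top\bar X)}{\det G}
=2(\lambda_1\tr G^{-1}-\omega)\ge0 .
\]
The ratio is the product of the squared cosines of the canonical angles, so
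each of them stays above a constant $c>0$. Then $u^\top\Sigma u\ge c\lambda_1$
in \eqref{eq:Zg}, and $g$ is bounded away from zero. By (F1), $X(t)$ converges
to a stationary point. Its range is spanned by eigenvectors of $\Sigma$, none
of which is orthogonal to $U_{p'}$. They all have eigenvalue $\lambda_1$, so
the limit is a minimizer.

Suppose next that $\lambda_{p+1}=\lambda_n$. Then $p'=p$, and the rank
condition implies that the least eigenvalue $\mu$ of
$X^{(0)\top}\Sigma X^{(0)}$ exceeds $\lambda_{p+1}$. From \eqref{eq:Zg} and
$Z(0)\preceq I_n$ we get $e^tZ\preceq I_n+(e^t-1)\Sigma$. Evaluating this at
$u$ and using \eqref{eq:Zg} again,
\[
\varphi(t):=\frac{e^tg(t)-1}{e^t-1}\le u^\top\Sigma u,\qquad
\dot\varphi=\frac{e^t}{e^t-1}\,(u^\top\Sigma u-\varphi)\ge0\quad\text{a.e.}
\]
Since $e^tG=I_p+tX^{(0)\top}\Sigma X^{(0)}+O(t^2)$, we have $\varphi(0+)=\mu$.
Thus $g(t)\ge e^{-t}+(1-e^{-t})\mu$. By (F1), $X(t)$ converges to a stationary
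point whose range is spanned by eigenvectors with eigenvalues at least
$\mu>\lambda_{p+1}$. This point is a minimizer.\qed

\end{document}
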